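# A Sharp Condition for Tâtonnement in a Capital Asset Pricing Model with Heterogeneous Beliefs and Margin Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tong, Hu and Hu (2017) proved that a projected tâtonnement algorithm finds the equilibrium of a mean-variance market with margin requirements, provided the equilibrium is unique and interior and an eigenvalue condition holds. We replace that condition by a weaker one, called admissibility, which involves only the interest rate and each investor's correlations and margins. If all investors are admissible, the algorithm with the usual diminishing steps converges to an equilibrium relative to the compact convex set of allowed prices. The limit clears the market whenever some interior price does, and uniqueness is not needed. Under strict admissibility and positive supplies, a constant step gives an explicit geometric rate whenever the price set contains an equilibrium. The condition is sharp in the worst case. At a positive interest rate, every inadmissible investor type with rational data can be embedded in a market whose other investors are strictly admissible, whose equilibrium is unique and interior, and in which the algorithm fails from almost every starting point. The same boundary separates polynomial-time computation of an equilibrium relative to a price box from PPAD-hardness.

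**Key words:** Finance; Equilibrium price; Margin requirement; Tâtonnement; PPAD.

## 1 Introduction

When investors in the capital asset pricing model (CAPM) disagree but trade freely, equilibrium prices have a closed form (Lintner (1969)). Restrictions on short sales make the problem harder, since one must also determine who holds each asset (Jarrow (1980); see Hatcher (2024) for recent algorithms). Margin requirements add a further difficulty. A short seller forgoes interest on the margin, so buyers and short sellers face different effective prices, and the wedge is proportional to the unknown price. Excess demand is then in general not the gradient of a potential. Ma et al. (2018) study this model and show that its prices can be indeterminate.

The closest earlier work is Tong et al. (2017), whose algorithm moves prices in the direction of excess demand and projects them onto a compact convex set. Their main theorem gives convergence under diminishing steps. It assumes a unique interior equilibrium and an eigenvalue condition, restated in (7) below. With interest rate $r$ and a common margin $m$, that condition forces every covariance matrix to have condition number below $1/(rm)$. We know of no later work that weakens it, or that decides whether any such condition is needed.

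The general theory of variational inequalities does not settle these questions. For monotone problems, the extragradient method converges (Korpelevich (1976)), and cutting-plane methods find approximate solutions in polynomial time (Nemirovski et al. (2010); Anagnostides et al. (2025) need only the Minty condition). Tâtonnement, however, is the plain projection method, which can fail on monotone problems. Its standard convergence theorems require more, such as paramonotonicity (Bello Cruz and Iusem (2010); see also Bruck (1975)). On the negative side, Chen et al. (2017) showed that non-monotone families of utilities, together with linear utilities, make exchange markets PPAD-hard. Hajiaghayi and Mahdavi (2026) found sharp complexity thresholds in Cournot networks. Neither result concerns the present model.

In this paper, we determine the exact condition on individual investors that guarantees convergence. An investor with covariance matrix $\Sigma$ and margins $m_j$ is *admissible* if $D\Sigma+\Sigma D$ is positive semidefinite for every diagonal $D$ with $1-rm_j\le D_{jj}\le 1+r$. We assume throughout that $r\ge0$, $m_j\geq 0$, $rm_j<1$ and $\Sigma$ is positive definite. We prove three results.

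- If all investors are admissible, the algorithm with the usual diminishing steps converges to an equilibrium relative to the price set. If they are strictly admissible, supplies are positive and the price set contains an equilibrium, then a constant step gives a geometric rate with explicit constants (Theorem 1).
- For $r>0$, every inadmissible investor type with rational data yields a counterexample. One investor has two copies of this type and all others are strictly admissible. The equilibrium is unique and interior. Yet for every nonsummable sequence of steps in $(0,1]$, the prices fail to converge from almost every starting point (Theorem 2).
- With rational data and admissible investors, an exact equilibrium relative to a price box can be computed in polynomial time. If one of thirteen investors may have many copies of a fixed inadmissible type, finding even an approximate equilibrium is PPAD-hard (Theorem 3).

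These results give a simple threshold. Suppose all margins are at most $m$ and all *correlation* matrices have condition number at most $\kappa$. Put $\rho=(1+r)/(1-rm)$. For rational $r>0$ and $m$, convergence is guaranteed throughout this class if and only if
$$(\sqrt\kappa-1)(\sqrt\rho-1)\le 2 .$$
Take $r=0.1$ and $m=0.5$, the values used in the experiments of Tong et al. (2017). Their theorem requires covariance condition numbers below $20$. Ours allows correlation condition numbers up to $745$ and arbitrary variances, and it fails at $746$.

The proof of Tong et al. (2017) uses their eigenvalue condition through their Lemma 4, whose conclusion amounts to strict admissibility. That notion is thus implicit in their work. The inequality behind the threshold is also classical (Strang (1962), Gustafson (1968)). The main new points are the converse results, the explicit rate, and the semidefinite case, in which excess demand need not be paramonotone.

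Section 2 sets out the model and Section 3 recalls the algorithm. Section 4 proves convergence. Section 5 proves sharpness and the complexity results, and Section 6 concludes.

## 2 The CAPM with Margin Requirements

There are $K$ investors, $J$ risky assets, and a riskless asset with interest rate $r\ge0$. Investor $k$ has risk aversion $\alpha^k>0$ and believes that the risky payoffs have mean $\mu^k$ and covariance matrix $\Sigma^k$. She faces a margin $m_j^k\ge0$ on short sales of asset $j$, with $rm_j^k<1$. The vector of total supplies is $N=(N_1,\dots,N_J)^\top$. Write
$$Q^k=\alpha^k\Sigma^k,\qquad u=1+r,\qquad \ell_j^k=1-rm_j^k\in(0,1].$$
After the budget constraint is eliminated (Tong et al. (2017), equation (7)), her problem at prices $P=(p_1,\dots,p_J)^\top\in\mathbb R_+^J$ is
$$\min_{\phi\in\mathbb R^J}\ \tfrac12\phi^\top Q^k\phi-(\mu^k)^\top\phi+\sum_{j=1}^J p_j\big(u\phi_j^+-\ell_j^k\phi_j^-\big), \tag{1}$$
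where $t^\pm=\max\{\pm t,0\}$.

**Assumptions**

**A1.** $N_j>0$ for all $j$.

**A2.** Every $\Sigma^k$ is positive definite.

**A3.** The set $\Theta\subseteq\mathbb R_+^J$ of allowed prices is nonempty, compact and convex.

Assumption A2 is in force throughout. Problem (1) is then strongly convex, and we denote its solution by $\Phi^k(P)=(\phi_j^k(P))_j$. Let $\mathcal D^k$ be the set of matrices $\operatorname{diag}(d_1,\dots,d_J)$ with $\ell_j^k\le d_j\le u$. A vector $\phi$ solves (1) if and only if there is $D\in\mathcal D^k$ with
$$Q^k\phi=\mu^k-DP,\qquad d_j=u\ \text{ if }\phi_j>0,\qquad d_j=\ell_j^k\ \text{ if }\phi_j<0. \tag{2}$$
The excess demand is $Z(P)=\sum_k\Phi^k(P)-N$.

**Definition 1.** A vector $P^*\in\mathbb R_+^J$ is an *equilibrium* if $Z(P^*)=0$. A vector $P^*\in\Theta$ is a *$\Theta$-equilibrium*, or an equilibrium relative to $\Theta$, if
$$\langle Z(P^*),P-P^*\rangle\le0\quad\text{for all }P\in\Theta. \tag{3}$$

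Every equilibrium in $\Theta$ is a $\Theta$-equilibrium, and every $\Theta$-equilibrium in the interior of $\Theta$ is an equilibrium.

**Definition 2.** The *type* of investor $k$ is the pair $(\Sigma^k,m^k)$. She and her type are *admissible* if $D\Sigma^k+\Sigma^kD\succeq0$ for all $D\in\mathcal D^k$. They are *strictly admissible* if all these matrices are positive definite.

By convexity, it suffices to check the vertices of $\mathcal D^k$. Admissibility is unchanged when $\Sigma^k$ is replaced by $S\Sigma^kS$ with $S$ positive diagonal. It therefore depends on $\Sigma^k$ only through the correlation matrix.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $e_j$ for the $j$th unit vector.

## 3 The Algorithm

Let $\Pi_\Theta$ be the Euclidean projection onto $\Theta$. We study the algorithm of Tong et al. (2017) without modification.

**Algorithm 1.**

*Step 0:* Choose $P_0\in\Theta$ and positive step sizes $a_n$. Set $n=0$.

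*Step 1:* Solve (1) at $P_n$ for each investor, and form $Z(P_n)$.

*Step 2:* Set
$$P_{n+1}=\Pi_\Theta\big(P_n+a_nZ(P_n)\big), \tag{4}$$
increase $n$ by one, and return to Step 1.

The usual conditions on diminishing steps are
$$\sum_n a_n=\infty,\qquad \sum_n a_n^2<\infty. \tag{5}$$
The fixed points of (4) are the $\Theta$-equilibria. Since $Z$ is continuous (Lemma 2), Brouwer's theorem shows that one exists under A3.

## 4 Convergence Analysis

We first give a convenient test for admissibility. It is the bound of Strang (1962) on Jordan products, applied to the correlation matrix. We include the short proof by angles, in the manner of Gustafson (1968). The index $k$ is dropped when only one investor is involved.

**Lemma 1.** *Let $\kappa$ be the condition number of an investor's correlation matrix, and let $\rho=u/\min_j\ell_j$. She is admissible if*
$$(\sqrt\kappa-1)(\sqrt\rho-1)\le2, \tag{6}$$
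*and strictly admissible if the inequality is strict. For two assets with equal margins, (6) is also necessary for admissibility.*

*Proof.* Put $\chi=(\kappa-1)/(\kappa+1)$ and $s=(\rho-1)/(\rho+1)$. Since $\sqrt{1-s^2}=2\sqrt\rho/(1+\rho)$, inequality (6) is equivalent to $\chi^2+s^2\le1$. The same holds for the strict versions.

Let $R$ be the correlation matrix and let $y\ne0$. A positive multiple of $R$ lies within distance $\chi$ of $I$, so the angle between $y$ and $Ry$ is at most $\arcsin\chi$. Likewise, for $D\in\mathcal D$ the angle between $y$ and $Dy$ is at most $\arcsin s$. These bounds sum to at most $\pi/2$ under (6), so $\langle Dy,Ry\rangle\ge0$. This inequality is strict if (6) is.

For two assets, the correlation coefficient has absolute value $\chi$. With $D=\operatorname{diag}(u,\ell)$,
$$\det(DR+RD)=4u\ell-(u+\ell)^2\chi^2=(u+\ell)^2(1-s^2-\chi^2),$$
which gives necessity. $\square$

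For comparison, Tong et al. (2017) assume that each investor satisfies
$$\lambda_{\min}(\Sigma^{-1})+r\min_{A,\,C}\lambda_{\min}\Big(\tfrac12\big(\Sigma_A^{-1}C+C\Sigma_A^{-1}\big)\Big)>0. \tag{7}$$
Here $\Sigma_A$ ranges over the principal submatrices of $\Sigma$, and $C$ over diagonal matrices with $C_{jj}\in\{-m_j,1\}$. Taking $\Sigma_A=\Sigma$ shows that $\Sigma^{-1}D+D\Sigma^{-1}\succ0$ at each vertex $D=I+rC$ of $\mathcal D$. Multiplying by $\Sigma$ on both sides, we see that (7) implies strict admissibility, and also $rm_j<1$. With a common margin $m$, the choice $C=-mI$ shows that (7) forces $rm\,\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)<1$.

The next lemma compares the demands at two prices directly, without dividing the price space into regions.

**Lemma 2.** *Fix an investor and $P,P'\in\mathbb R_+^J$. Let $D,D'$ be matrices satisfying (2) at these prices. Put $x=P-P'$, $z=\Phi(P)-\Phi(P')$ and $\omega=(D-D')P$. Then $\omega_jz_j\ge0$ for all $j$, and*
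$$D'x=-Qz-\omega, \tag{8}$$
$$-\langle z,x\rangle=z^\top (D')^{-1}Qz+\sum_j\omega_jz_j/d_j'. \tag{9}$$
*Moreover, $\|z\|\le u\|Q^{-1}\|\,\|x\|$. If the investor is admissible, every term on the right of (9) is nonnegative.*

*Proof.* If $z_j>0$, then $\phi_j(P)>0$ or $\phi_j(P')<0$. Hence $d_j=u$ or $d_j'=\ell_j$, and so $d_j\ge d_j'$. The case $z_j<0$ is symmetric. As $p_j\ge0$, we get $\omega_jz_j\ge0$.

Subtracting the two instances of (2) gives (8), and (9) follows. Also,
$$z^\top Qz=-z^\top D'x-z^\top\omega\le u\|z\|\,\|x\|,$$
which gives the Lipschitz bound. The last claim follows from the identity $D^{-1}Q+QD^{-1}=D^{-1}(DQ+QD)D^{-1}$, applied to $D'$. $\square$

Thus, if all investors are admissible, $\langle Z(P)-Z(P'),P-P'\rangle\le0$. For any $\Theta$-equilibrium $P^*$ and any $P\in\Theta$, it follows that
$$g(P):=\langle Z(P),P^*-P\rangle\ \ge\ \langle Z(P^*),P^*-P\rangle\ \ge\ 0. \tag{10}$$

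This alone does not exclude a rotation of prices around $P^*$. Nor can we appeal to paramonotonicity, which would require $z=0$ whenever $\langle z,x\rangle=0$. To see this, take $r>0$, two assets with equal margins, and
$$Q^{-1}=\begin{pmatrix}1/u&-2/(u+\ell)\\-2/(u+\ell)&1/\ell\end{pmatrix}.$$
This investor satisfies (6) with equality. While she is long in the first asset and short in the second, the price change $x=t(1,1)^\top$ causes the demand change $z=ts(-1,1)^\top$, where $s=(u-\ell)/(u+\ell)$.

Rotation is instead excluded by the following lemma. It uses the fact that admissibility holds on a whole box of matrices $D$.

**Lemma 3.** *For an admissible investor and $D\in\mathcal D$, the set $V=\{z:z^\top D^{-1}Qz=0\}$ is a linear subspace, and $z^\top D^{-1}Qz'=0$ for all $z,z'\in V$.*

*Proof.* The set $V$ is the kernel of the positive semidefinite matrix $D^{-1}Q+QD^{-1}$. Hence it is a subspace, and the bilinear form $z^\top D^{-1}Qz'$ is skew-symmetric on it. We show that the form is also symmetric on $V$. If $r=0$, then $D=I$ and $V=\{0\}$. So let $r>0$, in which case $\ell_j<u$ for all $j$.

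Fix $j$, and suppose that $z\in V$ and $z_j=0$. By changing only $d_j$, we obtain $\tilde D\in\mathcal D$ with $\tilde D^{-1}=D^{-1}+\tau e_je_j^\top$ and $\tau\ne0$. Then $z^\top\tilde D^{-1}Qz=0$, so $z$ also lies in the kernel of $\tilde D^{-1}Q+Q\tilde D^{-1}$. Subtracting the two kernel equations gives
$$0=\tau\big((Qz)_je_j+z_jQe_j\big)=\tau(Qz)_je_j .$$
On $V$, the linear functional $(Qz)_j$ therefore vanishes wherever $z_j$ does. Hence $(Qz)_j=\beta_jz_j$ on $V$ for some constant $\beta_j$. The form equals $\sum_j\beta_jz_jz_j'/d_j$, which is symmetric. $\square$

**Lemma 4.** *Let all investors be admissible, let $P^*$ be a $\Theta$-equilibrium, and define $g$ by (10). If $X:[0,1]\to\Theta$ is Lipschitz and $g(X(t))=0$ for all $t$, then $\langle Z(X(t)),\dot X(t)\rangle=0$ for almost every $t$.*

*Proof.* Put $x(t)=X(t)-P^*$ and $z^k(t)=\Phi^k(X(t))-\Phi^k(P^*)$. These functions are Lipschitz, and
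$$0=-g(X(t))=\langle Z(P^*),x(t)\rangle+\sum_k\langle z^k(t),x(t)\rangle .$$
All terms on the right are nonpositive, so each vanishes identically. Differentiating the first gives $\langle Z(P^*),\dot X\rangle=0$ almost everywhere.

Now fix $k$, write $z=z^k$, and apply Lemma 2 with $P'=P^*$ and a fixed choice of $D'$. By (9), we have $\omega_j(t)z_j(t)=0$ for all $j$, and $z(t)$ lies in the subspace $V$ of Lemma 3 for $D'$.

Let $t$ be a point where $x$ and $z$ are differentiable. Then $\dot z(t)\in V$. If $z_j(t)\ne0$, then $\omega_j$ vanishes near $t$, and (8) gives $\dot x_j(t)=-((D')^{-1}Q\dot z(t))_j$. Coordinates with $z_j(t)=0$ contribute nothing to an inner product with $z(t)$. Hence, by Lemma 3,
$$\langle z(t),\dot x(t)\rangle=-z(t)^\top(D')^{-1}Q\dot z(t)=0 .$$
Since $Z(X)=Z(P^*)+\sum_kz^k$, the result follows. $\square$

To state a rate, suppose that A1 holds and all investors are strictly admissible. Let $\Delta$ be the diameter of $\Theta$ in the maximum norm, and let $N_{\min}=\min_jN_j$. Define the positive constants
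$$\gamma_k=\min_{D\in\mathcal D^k,\ \|z\|=1}z^\top D^{-1}Q^kz,\qquad \gamma=\Big(\sum_k\gamma_k^{-1}\Big)^{-1},\qquad H=\max\Big\{\max_k\frac{\|Q^k\|^2}{\gamma_k},\ \frac{2K\Delta}{N_{\min}}\Big\}.$$

**Theorem 1.** *Let A2 and A3 hold, and let $\{P_n\}$ be generated by Algorithm 1 from any $P_0\in\Theta$.*

*(i) If all investors are admissible and the steps satisfy (5), then $P_n$ converges to a $\Theta$-equilibrium. If the interior of $\Theta$ contains an equilibrium, the limit is an equilibrium.*

*(ii) Suppose that all investors are strictly admissible, A1 holds, and $\Theta$ contains an equilibrium $P^*$, possibly on its boundary. Then $P^*$ is the only $\Theta$-equilibrium, and whenever $a_n\le\gamma$,*
$$\|P_{n+1}-P^*\|^2\le(1-a_n/H)\,\|P_n-P^*\|^2. \tag{11}$$
*In particular, the constant step $a_n=\gamma$ gives $\|P_n-P^*\|\le\epsilon$ for all $n\ge(2H/\gamma)\ln(\|P_0-P^*\|/\epsilon)$.*

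*Proof.* For any $\Theta$-equilibrium $P^*$, nonexpansiveness of the projection gives
$$\|P_{n+1}-P^*\|^2\le\|P_n-P^*\|^2-2a_ng(P_n)+a_n^2\|Z(P_n)\|^2. \tag{12}$$

(i) The function $Z$ is bounded on $\Theta$. By (5), (10) and (12), the sequence $\|P_n-P^*\|$ converges for every $\Theta$-equilibrium $P^*$, and $\sum_na_ng(P_n)<\infty$. It therefore suffices to find one cluster point of $\{P_n\}$ that is a $\Theta$-equilibrium.

Fix $P^*$ and put $v_n=(P_{n+1}-P_n)/a_n$, so that $\|v_n\|\le\|Z(P_n)\|$. The projection satisfies
$$\langle Z(P_n)-v_n,\ P-P_{n+1}\rangle\le0\quad\text{for all }P\in\Theta. \tag{13}$$
Taking $P=P_n$ gives $\langle Z(P_n),v_n\rangle\ge\|v_n\|^2$.

Suppose that $\|v_n\|\ge\epsilon>0$ for all large $n$. We interpolate as in Kushner and Clark (1978). Let $t_n=\sum_{i<n}a_i$, and let $Y:[0,\infty)\to\Theta$ be the piecewise linear curve with $Y(t_n)=P_n$. This curve is Lipschitz. On $(t_n,t_{n+1})$ we have $\dot Y=v_n$ and $\|Y-P_n\|=O(a_n)$. Since $Z$ and $g$ are Lipschitz on $\Theta$,
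$$\langle Z(Y(t)),\dot Y(t)\rangle\ge\epsilon^2/2\ \text{ for almost all large }t,\qquad \int_0^\infty g(Y)\,dt\le\sum_n\big(a_ng(P_n)+O(a_n^2)\big)<\infty .$$

Along a subsequence of integers $i\to\infty$, the curves $Y(i+\cdot)$ converge uniformly on $[0,1]$ to a Lipschitz curve $X$, and their derivatives converge weakly in $L^2$ to $\dot X$. Since $g\ge0$, we obtain $g(X)\equiv0$ and
$$\int_0^1\langle Z(X),\dot X\rangle\,dt\ge\epsilon^2/2 .$$
This contradicts Lemma 4.

Hence there is a subsequence along which $v_n\to0$ and $P_n\to\hat P$. Passing to the limit in (13) shows that $\hat P$ is a $\Theta$-equilibrium. The whole sequence therefore converges to $\hat P$.

Finally, let $P^*$ be an interior equilibrium. By (3) at $\hat P$ and by (10), every $P\in\Theta$ satisfies
$$\langle Z(\hat P),P-P^*\rangle=\langle Z(\hat P),P-\hat P\rangle-g(\hat P)\le0 .$$
As $P^*$ is interior, $Z(\hat P)=0$.

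(ii) Let $P\in\Theta$ and $x=P-P^*$. Apply Lemma 2 to each investor with $P'=P^*$, and denote the diagonal entries of her matrix $D'$ by $d_j^{k*}$. Since $Z(P)=\sum_kz^k$, equation (9) gives
$$g(P)\ge\sum_k\gamma_k\|z^k\|^2+\sum_{k,j}\omega_j^kz_j^k/d_j^{k*}. \tag{14}$$
By the Cauchy–Schwarz inequality, $\gamma\|Z(P)\|^2\le\sum_k\gamma_k\|z^k\|^2\le g(P)$.

For each asset $j$, choose an investor $k=k(j)$ with $\phi_j^k(P^*)\ge N_{\min}/K$. Then $d_j^{k*}=u$. If $\omega_j^k\ne0$, then $\phi_j^k(P)\le0$, so $|z_j^k|\ge N_{\min}/K$. In all cases, therefore,
$$|\omega_j^k|\le(K/N_{\min})\,\omega_j^kz_j^k .$$
By (8) and $u\ge1$, we have $x_j^2\le|x_j|\,|(Q^kz^k)_j|+\Delta|\omega_j^k|/u$. Bounding the first product by the mean of the two squares gives
$$x_j^2\le(Q^kz^k)_j^2+\frac{2K\Delta}{N_{\min}}\cdot\frac{\omega_j^kz_j^k}{d_j^{k*}} .$$
Summing over $j$ and using (14), we obtain $\|P-P^*\|^2\le Hg(P)$.

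Any $\Theta$-equilibrium $P$ has $g(P)\le0$ by (3), so it equals $P^*$. If $a_n\le\gamma$, the right side of (12) is at most $\|P_n-P^*\|^2-a_ng(P_n)$. This proves (11). $\square$

Since (7) implies strict admissibility, Theorem 1 contains the main theorem of Tong et al. (2017). Their proof also yields a contraction inequality, but its constant depends on where $P^*$ lies among exponentially many regions. The constants in (11) depend neither on $P^*$ nor on the means $\mu^k$.

## 5 Sharpness and Complexity

For the constructions in this section, fix a rational $r>0$ and an inadmissible type $(\Sigma_0,m_0)$ on $J_0$ assets, with rational entries. Necessarily $J_0\ge2$. An investor has *$b$ copies* of this type if her covariance matrix is $I_b\otimes\Sigma_0$ and her margin vector repeats $m_0$ in each of the $b$ blocks.

Fix also a rational number $m\ge0$ with $rm<1$. Put $\ell=1-rm$ and $s=(u-\ell)/(u+\ell)\in(0,1)$. An investor is *standard* if all her margins equal $m$ and she satisfies (6) strictly. Standard investors are strictly admissible. Unless stated otherwise, constants depend only on these fixed data.

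### 5.1 Encoding a Linear Problem

As in Chen et al. (2017), the plan is to replicate a small non-monotone market and couple the copies. Here we must first build that market from a single inadmissible type, and the coupling may use only standard investors.

While an investor's positions keep fixed nonzero signs, (2) shows that her demand is $Q^{-1}\mu-Q^{-1}DP$, where $D$ is the vertex of $\mathcal D$ determined by the signs. We call $Q^{-1}D$ her *response matrix* for those signs.

Call a matrix $E$ *elementary* if it has positive diagonal and, after a reordering of the assets, is block diagonal with blocks of order one or two, where each block $\{i,j\}$ of order two satisfies
$$|E_{ij}+E_{ji}|+|E_{ij}-E_{ji}|/s<2\sqrt{E_{ii}E_{jj}}. \tag{15}$$

**Lemma 5.** *Every elementary matrix $E$ is the sum of the response matrices of two standard investors who have opposite signs in every asset. Their matrices $Q$ have the same blocks as $E$. The norms of $Q$ and $Q^{-1}$ are bounded in terms of $r$, $m$, an upper bound on the $|E_{ij}|$, and a positive lower bound on the $E_{ii}$.*

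*Proof.* We specify the two inverse matrices $Q^{-1}$ block by block. On a block $\{i\}$, use $E_{ii}/(2u)$ for a long position and $E_{ii}/(2\ell)$ for a short position. On a block $\{i,j\}$, use
$$A=\begin{pmatrix}E_{ii}/(2u)&f\\f&E_{jj}/(2\ell)\end{pmatrix},\qquad A'=\begin{pmatrix}E_{ii}/(2\ell)&f'\\f'&E_{jj}/(2u)\end{pmatrix},$$
where
$$f+f'=\frac{E_{ij}+E_{ji}}{u+\ell},\qquad f-f'=\frac{E_{ji}-E_{ij}}{u-\ell}.$$
Then $A\operatorname{diag}(u,\ell)+A'\operatorname{diag}(\ell,u)$ is the given block.

By (15), both $|f|$ and $|f'|$ are less than $\sqrt{E_{ii}E_{jj}}/(u+\ell)$. So $A$ and $A'$ are positive definite. Their correlation coefficients, and those of their inverses, have absolute value below
$$2\sqrt{u\ell}/(u+\ell)=\sqrt{1-s^2}<1 .$$
This gives the norm bounds. For a correlation matrix with such blocks, the number $\chi$ in the proof of Lemma 1 is the largest absolute off-diagonal entry. Hence (6) holds strictly. $\square$

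We partition a matrix $G$ of order $J_0$ after its first row and column, writing the parts as $G_{11},G_{12},G_{21},G_{22}$.

**Lemma 6.** *There are a response matrix $G_0$ of the type $(\Sigma_0,m_0)$, rational elementary matrices $E^1,E^2$, and a rational $\eta>0$ such that $G=G_0+E^1+E^2+3\eta I$ satisfies*
$$G_{22}+G_{22}^\top\succ0,\qquad G_{11}-G_{12}G_{22}^{-1}G_{21}=-\theta<0. \tag{16}$$

*Proof.* By inadmissibility, there are a vertex $D_0$ and a vector $v$ such that $G_0=\Sigma_0^{-1}D_0$ satisfies $v^\top G_0v<0$. After perturbing and scaling, we may assume that $v$ is rational, has no zero entry, and has $v_1=1$. Choose a rational $\eta>0$ with $v^\top(G_0+5\eta I)v<0$.

For $j<J_0$, let
$$T_j=(v_{j+1}e_j-v_je_{j+1})(v_{j+1}e_j-v_je_{j+1})^\top .$$
The sum $T=\sum_jT_j$ is positive semidefinite, and its kernel is spanned by $v$. In particular, its lower right block $T_{22}$ is positive definite. For $t>0$, the matrices
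$$E^1=\eta I+t\sum_{j\text{ odd}}T_j,\qquad E^2=\eta I+t\sum_{j\text{ even}}T_j$$
are elementary, because their blocks are symmetric and positive definite. With this choice, $G=G_0+5\eta I+tT$. For large $t$, we have $G_{22}+G_{22}^\top\succ0$ and $\|G_{22}^{-1}\|=O(1/t)$.

Let $S$ be the matrix with columns $v,e_2,\dots,e_{J_0}$. The matrices $S^\top GS$ and $G$ have the same determinant and the same lower right block, so they have the same Schur complement. The first row and column of $S^\top GS$ do not depend on $t$, because $Tv=0$. The Schur complement is therefore
$$v^\top(G_0+5\eta I)v+O(1/t),$$
which is negative for a large integer $t$. $\square$

Fix this $G$, and put $c=2+3/s$ and $\delta=\theta/c$.

Let $q\in[-1,1]^b$ and $B\in[-1,1]^{b\times b}$ be rational. Join distinct indices $i,j$ by an edge if $B_{ij}\ne0$ or $B_{ji}\ne0$. Assume that this graph is bipartite with maximum degree at most three. Set $J=bJ_0$ and
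$$M=I_b\otimes G+\delta(cI_b+B)\otimes e_1e_1^\top . \tag{17}$$
For $x\in\mathbb R^J$, write its $i$th block as $(y_i,\xi_i)\in\mathbb R\times\mathbb R^{J_0-1}$, and let $y=(y_1,\dots,y_b)^\top$.

**Proposition 1.** *There is a constant $C$ with the following property. Given $q,B$ as above and a rational $\epsilon\in(0,1]$, one can construct in polynomial time a number $\bar p>2$ and a market with thirteen investors, satisfying A1 and A2 and having positive means. The first investor has $b$ copies of $(\Sigma_0,m_0)$, and the others are standard. With $x=P-\bar p\mathbf 1$, the following hold.*

*(a) For $P\in[0,2\bar p]^J$, we have $Z_j(P)>0$ if $p_j=0$, and $Z_j(P)<0$ if $p_j=2\bar p$.*

*(b) If $\|x\|_\infty\le1$, then $Z(P)=\delta q\otimes e_1-Mx$.*

*(c) There is a nondecreasing function $W$, vanishing exactly on $[-1,1]$, such that every $P\in\mathbb R_+^J$ with $\|Z(P)\|_\infty\le\epsilon$ satisfies*
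$$|y_i|\le1+\epsilon,\qquad |\delta(q-By)_i-W(y_i)|\le C\|Z(P)\|_\infty\qquad(1\le i\le b).$$
*If $Z(P)=0$ and $y=0$, then $x=0$.*

*The number $\bar p$ and all entries of $Q^k$, $(Q^k)^{-1}$, $\mu^k$ and $N$ are bounded in terms of $\epsilon$ and the fixed data.*

*Proof.* *The first eleven investors.* By König's edge-coloring theorem, the edges of the graph split into three matchings, and these can be found in polynomial time. Write $cI_b+B=B^1+B^2+B^3$, where $B^i$ contains one third of the diagonal and the off-diagonal entries of the $i$th matching.

The diagonal entries of $B^i$ exceed $1/s$, while the left side of (15) for $B^i$ is at most $2/s$. Hence $M$ is the sum of $I_b\otimes G_0$ and the five elementary matrices
$$I_b\otimes E^1,\qquad I_b\otimes E^2,\qquad \delta B^i\otimes e_1e_1^\top+\eta I\quad(i=1,2,3).$$
Give investor 1 the matrix $Q^1=I_b\otimes\Sigma_0$, the margins $m_0$ in each block, and the signs that define $G_0$. Lemma 5 supplies ten standard investors, with prescribed signs, such that the eleven response matrices sum to $M$.

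For each of these investors, problem (1) separates into blocks of order at most $J_0$. The norms of $Q^k$ and $(Q^k)^{-1}$ are bounded by a constant. Applying Lemma 2 to each block gives an integer constant $L\ge1$ such that, whatever the means,
$$\sum_{k\le11}\|\Phi^k(P)-\Phi^k(P')\|_\infty\le L\|P-P'\|_\infty\qquad(P,P'\in\mathbb R_+^J). \tag{18}$$

Fix an integer $h\ge\max\{1,2\|G_{22}^{-1}G_{21}\|_\infty\}$, and put $\Lambda=3Lh+\delta$. Let $\bar\Phi^k$ have entries $2\Lambda$ where investor $k$ is to be long and $-\Lambda$ where she is to be short. Let $D^k$ be the corresponding vertex. Set
$$\mu^k=Q^k\bar\Phi^k+\bar pD^k\mathbf 1,\qquad N=\sum_{k\le11}\bar\Phi^k-\delta q\otimes e_1 .$$
Here $\bar p>\max\{2h,h/s\}$ is an integer constant large enough to make all these means positive. Each of the five pairs contributes $\Lambda$ to every asset, so $N_j\ge4\Lambda-\delta>0$.

By (2), $\Phi^k(\bar p\mathbf 1)=\bar\Phi^k$. Write the total demand of the eleven investors as $\sum_k\bar\Phi^k-F(x)$. By (18), $\|F(x)\|_\infty\le L\|x\|_\infty$, and no position changes sign while $\|x\|_\infty\le2h$. On that cube, therefore, $F(x)=Mx$.

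*The last two investors.* Let $h_j=1$ for the first asset of each block, and $h_j=h$ for the other assets. Put $w=(1+\delta+2Lh)/\epsilon$. Add two standard investors with
$$Q^{12}=(u/w)I,\quad \mu_j^{12}=u(\bar p-h_j),\qquad Q^{13}=(\ell/w)I,\quad \mu_j^{13}=\ell(\bar p+h_j).$$
When $Q=\sigma I$, the demand for asset $j$ is $\big[(\mu_j-up_j)^+-(\ell p_j-\mu_j)^+\big]/\sigma$.

Since $\bar p\ge h/s$, we have $\ell(\bar p+h_j)\le u(\bar p-h_j)$. So both demands vanish when $|x_j|\le h_j$. Below this interval, investor 12 buys $w(|x_j|-h_j)$ and investor 13 does not sell. Above it, investor 13 sells $w(|x_j|-h_j)$ and investor 12 does not buy. Their combined demand is thus $-W_j(x_j)$, where $W_j$ is nondecreasing, vanishes on $[-h_j,h_j]$, and satisfies $|W_j(t)|\ge w(|t|-h_j)^+$.

Altogether,
$$Z_j(P)=\delta(q\otimes e_1)_j-F_j(x)-W_j(x_j). \tag{19}$$
This proves (b). The bounds on the data are clear from the construction. Let $W$ be the function $W_j$ of the first asset in a block; it is the same for all blocks.

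*Large price deviations.* If $|x_j|>h_j$, equation (19) gives
$$-\operatorname{sign}(x_j)Z_j(P)\ge w(|x_j|-h_j)-\delta-L\|x\|_\infty. \tag{20}$$
Suppose that $|x_j|=\|x\|_\infty=R>2h$. The right side of (20) is then greater than
$$wR/2-\delta-LR\ \ge\ (1+\delta)R/2-\delta\ >\ 1 .$$
This proves (a). It also shows that $\|Z(P)\|_\infty\le\epsilon$ forces $\|x\|_\infty\le2h$. For such $P$, inequality (20) gives $w(|y_i|-1)\le1+\delta+2Lh=w\epsilon$, that is, $|y_i|\le1+\epsilon$.

*Eliminating the remaining coordinates.* Continue to assume $\|Z(P)\|_\infty\le\epsilon$, so that $F(x)=Mx$. Put $\xi_i^0=-G_{22}^{-1}G_{21}y_i$. Let $\widetilde W$ apply the functions $W_j$ to the last $J_0-1$ coordinates of a block. Since $|y_i|\le2$, we have $\|\xi_i^0\|_\infty\le h$, and so $\widetilde W(\xi_i^0)=0$. By (17) and (19), the last $J_0-1$ excess demands in block $i$ form the vector
$$-G_{22}(\xi_i-\xi_i^0)-\big(\widetilde W(\xi_i)-\widetilde W(\xi_i^0)\big).$$
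Take its inner product with $\xi_i-\xi_i^0$. Monotonicity of the $W_j$ and (16) give
$$\|\xi_i-\xi_i^0\|\le C'\|Z(P)\|_\infty,$$
where $C'$ depends only on $G$. By (16) and $\delta c=\theta$, the first excess demand in block $i$ equals
$$\delta(q-By)_i-W(y_i)-G_{12}(\xi_i-\xi_i^0).$$
The remaining claims in (c) follow, with $C=1+\|G_{12}\|C'$. $\square$

### 5.2 Failure of Convergence

**Theorem 2.** *For every rational $r>0$ and every inadmissible type with rational entries, there are a market and a box $\Theta$ satisfying A1–A3 with the following properties.*

*(i) One investor has two copies of the given type, and the other twelve are standard.*

*(ii) There is exactly one equilibrium in $\mathbb R_+^J$, and it lies in the interior of $\Theta$.*

*(iii) For every sequence $a_n\in(0,1]$ with $\sum_na_n=\infty$, the iterates of Algorithm 1 fail to converge for Lebesgue almost every $P_0\in\Theta$.*

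*Proof.* Apply Proposition 1 with $b=2$, $\epsilon=1$, $q=0$ and
$$B=\begin{pmatrix}-1/2&1\\-1/16&0\end{pmatrix}.$$
Let $\Theta=[0,2\bar p]^J$ and $P^*=\bar p\mathbf 1$. By (b), $P^*$ is an equilibrium. By (c), every equilibrium satisfies $|y_1|\le2$ and
$$W(y_1)=\delta(y_1/2-y_2),\qquad W(y_2)=\delta y_1/16 .$$
If $y_1>0$, the second equation gives $y_2>1$. The first then gives $W(y_1)<0$, which is impossible. The case $y_1<0$ is excluded in the same way. Hence $y_1=0$, then $y_2=0$, and then $x=0$. This proves (ii).

The matrix $B$ has a real eigenvector $v$ with eigenvalue $-1/4$. On the invariant subspace $v\otimes\mathbb R^{J_0}$, the matrix $M$ acts as $G+\delta(c-\frac14)e_1e_1^\top$. By (16), the latter has determinant $-\frac\delta4\det G_{22}$. This is negative, because a matrix with positive definite symmetric part has positive determinant. So $M$ has a negative real eigenvalue.

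Multiply all risk aversions by a large constant, and divide $N$ by it. By (2), this divides $Z$ by that constant and changes neither the types nor the equilibrium. We may thus assume that $Z$ is $\frac12$-Lipschitz. There are then $\zeta\ne0$ and $\lambda>0$ such that
$$\zeta^\top Z(P)=\lambda\,\zeta^\top(P-P^*)\quad\text{for all }P\text{ near }P^*. \tag{21}$$

Let $P\in\Theta$. Compare it with the two points obtained by moving $p_j$ to $0$ and to $2\bar p$. Property (a) gives
$$-p_j/2<Z_j(P)<(2\bar p-p_j)/2 .$$
So the projection in (4) is never active. Each step $P\mapsto P+a_nZ(P)$ multiplies distances by at least $\frac12$. Hence the map $P_0\mapsto P_n$ has a Lipschitz inverse on its image.

Suppose that $P_n$ converges. Since $P_{n+1}-P_n=a_nZ(P_n)$ and $\sum_na_n=\infty$, the limit is a zero of $Z$, and so it is $P^*$. By (21), for all large $n$,
$$\zeta^\top(P_{n+1}-P^*)=(1+a_n\lambda)\,\zeta^\top(P_n-P^*).$$
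Convergence therefore forces $\zeta^\top(P_n-P^*)=0$ for some $n$. For each $n$, the starting points with this property form a Lipschitz image of a subset of a hyperplane, which is a null set. The union over $n$ is also null. $\square$

### 5.3 Computational Complexity

We use three published results.

- Convex quadratic programs with rational data can be solved exactly in polynomial time (Kozlov et al. (1980)).
- Suppose a polytope has rational vertices with a known bound on their encoding length, and is given by a strong separation oracle. If it is nonempty, a point in it can be found in oracle-polynomial time (Grötschel et al. (1993), Lemma 6.2.4 and Theorem 6.4.1).
- There is a constant $\epsilon_0>0$ for which it is PPAD-hard to find an $\epsilon_0$-approximate Nash equilibrium of a bipartite polymatrix game of degree three, with two actions per player and edge payoffs in $[0,1]$ (Rubinstein (2018), Theorem 1).

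Part (i) below combines Lemma 2 with known techniques. Its separating hyperplane is the extragradient cut used by Anagnostides et al. (2025).

**Theorem 3.** *(i) For markets with rational data and admissible investors, and for a rational box $\Theta\subseteq\mathbb R_+^J$, an exact $\Theta$-equilibrium can be computed in polynomial time.*

*(ii) For every rational $r>0$ and every inadmissible type with rational entries, there is a constant $\epsilon>0$ such that it is PPAD-hard to find $P\in\mathbb R_+^J$ with $\|Z(P)\|_\infty\le\epsilon$. This holds for markets satisfying A1 and A2 in which one investor has copies of the given type and the other twelve are standard. The entries of $Q^k$, $(Q^k)^{-1}$, $\mu^k$ and $N$ can be bounded by a constant. The markets come with a box $\Theta$ all of whose $\Theta$-equilibria are interior equilibria.*

*Proof.* (i) Let $\mathcal S$ be the nonempty set of $\Theta$-equilibria. Problem (1) is a convex quadratic program in $(\phi^+,\phi^-)$, so $Z$ can be evaluated exactly in polynomial time. By Lemma 2, the rational number $L_Z=u\sum_k\operatorname{tr}\big((Q^k)^{-1}\big)$ is a Lipschitz constant for $Z$.

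We describe a separation oracle. A point outside $\Theta$ is separated from $\mathcal S$ by a box constraint. For $P\in\Theta$, compute
$$P'=\Pi_\Theta\big(P+Z(P)/(2L_Z)\big).$$
If $P'=P$, then $P\in\mathcal S$. Otherwise, the projection inequality gives $\langle Z(P),P'-P\rangle\ge2L_Z\|P'-P\|^2$, and hence $\langle Z(P'),P'-P\rangle>0$. By (10), every $P^*\in\mathcal S$ satisfies
$$\langle Z(P'),P^*\rangle\ge\langle Z(P'),P'\rangle>\langle Z(P'),P\rangle .$$
This is a strong separation oracle. It also shows that $\mathcal S$ is an intersection of closed half-spaces, and so is convex.

It remains to bound the size of the vertices. For each pair $(k,j)$, put $v_j^k=(\mu^k-Q^k\phi^k)_j$ and choose one of the three conditions
$$\phi_j^k\ge0,\ v_j^k=up_j;\qquad \phi_j^k\le0,\ v_j^k=\ell_j^kp_j;\qquad \phi_j^k=0,\ \ell_j^kp_j\le v_j^k\le up_j .$$
For each asset, choose one of three further conditions: its excess demand is zero; its price is at the lower bound and its excess demand is nonpositive; or its price is at the upper bound and its excess demand is nonnegative.

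Together with $P\in\Theta$, each choice is a linear system of polynomial size in $(P,\phi^1,\dots,\phi^K)$. Its solution set is bounded, since it forces $\phi^k=\Phi^k(P)$. The set $\mathcal S$ is the union of the projections of these polytopes. Being convex, it is the convex hull of finitely many rational points of polynomial encoding length. The theorem of Grötschel et al. now applies.

(ii) Take a game as in Rubinstein's theorem, with $b$ players. Let player $i$ use her first action with probability $(1+y_i)/2$. The payoff advantage of that action is an affine function of her neighbors' variables, bounded by $3$ in absolute value on $[-1,1]^b$. Write it as $3(q-By)_i$. Then $|q_i|+\sum_j|B_{ij}|\le1$, and the graph of $B$ is bipartite with maximum degree at most three.

Apply Proposition 1 with a fixed rational $\epsilon\in(0,1]$ such that $3(1+C/\delta)\epsilon\le\epsilon_0$. By (a), all $\Theta$-equilibria for $\Theta=[0,2\bar p]^J$ are interior, and hence are equilibria.

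Suppose that $P\in\mathbb R_+^J$ and $\|Z(P)\|_\infty\le\epsilon$. Let $\hat y$ be the projection of $y$ onto $[-1,1]^b$. By (c), $\|y-\hat y\|_\infty\le\epsilon$ and
$$\big|(q-B\hat y)_i-W(y_i)/\delta\big|\le(1+C/\delta)\epsilon .$$
If $W(y_i)>0$, then $\hat y_i=1$. If $W(y_i)<0$, then $\hat y_i=-1$. Hence $W(y_i)(t-\hat y_i)\le0$ for all $t\in[-1,1]$. The gain of player $i$ from deviating to $t$ is therefore
$$\tfrac32(q-B\hat y)_i(t-\hat y_i)\le3(1+C/\delta)\epsilon\le\epsilon_0 .$$
Thus $\hat y$ is an $\epsilon_0$-approximate Nash equilibrium. $\square$

### 5.4 The Threshold

**Corollary 1.** *Fix rational $r>0$ and $m\ge0$ with $rm<1$, and fix $\kappa\ge1$. Put $\rho=(1+r)/(1-rm)$. Consider the markets satisfying A1 and A2 in which all margins are at most $m$ and all correlation matrices have condition number at most $\kappa$.*

*(i) If $(\sqrt\kappa-1)(\sqrt\rho-1)\le2$, then Theorem 1(i) applies to every such market, and Theorem 3(i) applies to those with rational data. If the inequality is strict, Theorem 1(ii) applies whenever $\Theta$ contains an equilibrium.*

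*(ii) If $(\sqrt\kappa-1)(\sqrt\rho-1)>2$, then the class contains a market with properties (ii) and (iii) of Theorem 2. Moreover, finding an approximate equilibrium to some constant accuracy is PPAD-hard in the class.*

*Proof.* Part (i) follows from Lemma 1.

In case (ii), we have $\sqrt{1-s^2}<(\kappa-1)/(\kappa+1)$. Choose a rational $\chi$ strictly between these two numbers, and let
$$\Sigma_0=\begin{pmatrix}1&\chi\\\chi&1\end{pmatrix},\qquad m_0=(m,m)^\top .$$
This type is inadmissible by Lemma 1. The matrix $I_b\otimes\Sigma_0$ has condition number $(1+\chi)/(1-\chi)<\kappa$. Standard investors satisfy (6), so their correlation matrices also have condition number below $\kappa$. The markets of Theorems 2 and 3(ii) therefore belong to the class. $\square$

## 6 Conclusions

Admissibility of all investors guarantees that tâtonnement with steps satisfying (5) converges to a $\Theta$-equilibrium. It also makes exact computation on a price box polynomial. If copies of any one inadmissible rational type are allowed as well, the convergence guarantee is lost and the problem becomes PPAD-hard. In terms of correlations and margins, the boundary is $(\sqrt\kappa-1)(\sqrt\rho-1)=2$, and the boundary itself lies on the convergent side.

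The negative results are worst-case statements, and the algorithm may still converge in a particular market with inadmissible investors. Our constructions also use investors who disagree about covariances. We leave open the exact threshold when all investors share one covariance matrix.
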